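# Asymptotically Tight Load Bounds for Real-time Data Collection in Multi-hop Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much periodic traffic can every connected sensor network deliver to its sink on time? We consider nodes in the plane with a uniform range, preemptive store-and-forward transmissions, and a central scheduler that knows the queries. Under the protocol model with interference range $\rho$, Xu, Li and Song guarantee a sink load of $0.69/(32(\rho+4)^2)$ when deadlines are long. We raise this to $1/(2(\rho+2.16)^2)$ and show that no algorithm can guarantee more than $1/(2(\rho^2-1))$. We then extend the notion of load to arbitrary deadlines and prove that the threshold is still $(1+o(1))/(2\rho^2)$ as $\rho\to\infty$, under both the protocol and the RTS/CTS model. For the physical model with uniform power, in networks connected by links of at most $\delta$ times the maximum range, we determine the threshold up to a factor $1+o(1)$ as $\delta\to1$.

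## I. Introduction

A wireless sensor network (WSN) that supports a control application must bring its readings to a sink before they become stale. The readings are requested by periodic queries, which may differ in their sources, periods, data lengths and deadlines. Since radio links interfere, it is difficult to tell which query sets a network can serve. One would like a rule of the kind that Liu and Layland [2] gave for a processor: compute a load, and accept the queries if it is below a threshold.

Xu, Li and Song [1] gave such a rule in terms of the fraction $U$ of time that the sink spends receiving. The condition $U\le1$ is necessary. Under the protocol model, they show that
$$U\le \frac{0.69}{32(\rho+4)^2}$$
is sufficient, provided that every relative deadline exceeds a constant times the network radius times the largest period. They have corresponding conditions for the RTS/CTS and physical models. This leaves open the best threshold and the treatment of short deadlines. We address both questions in the model of Section II.

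First, we lengthen the range of admissible loads. Let query $i$ have period $p_i$, relative deadline $d_i$, and sources at most $h_i$ hops from the sink. If $d_i\ge h_ip_i$, which is weaker than the hypothesis of [1], then $U\le1/(2(\rho+2.16)^2)$ suffices under the protocol model. For every $\rho$, this is more than 23 times the earlier threshold.

Second, we remove the hypothesis on deadlines. We define a load $\Phi$ that equals $U$ when $d_i\ge h_ip_i$ and is at most one for every schedulable query set (Theorem 1). Under the protocol and RTS/CTS models, $\Phi\le1/(2\rho^2+O(\rho^{5/3}))$ suffices for all deadlines, periods, offsets and data lengths (Theorem 2).

Third, we show that the leading term $2\rho^2$ is optimal, whatever routing and scheduling are used (Theorem 3).

Finally, consider the physical model with SINR threshold $\beta$, path-loss exponent $\kappa>2$, and links of at most $\delta$ times the maximum range. As $\delta\to1$, the reciprocal of the best threshold is
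$$(1+o(1))\,\xi_\kappa\left(\frac{\beta}{1-\delta^\kappa}\right)^{2/\kappa},$$
for long and for arbitrary deadlines (Theorem 3). The constant $\xi_\kappa$ is defined by a planar energy problem. A recent preprint [17] gives it a closed form, but our theorems do not depend on that preprint.

**Related Work:** For one-shot collection of equal packets under the protocol model, Wan et al. [4] use a half-disk packing bound and spend about $(2\pi/\sqrt3)\rho^2\approx3.63\rho^2$ slots per packet. This is the best earlier leading constant known to us. We reduce it to $2$, also in their slotted setting. Chen et al. [5] obtain order-optimal collection capacity with breadth-first trees. Ji et al. [6] use pipelines of segments in random networks under the physical model.

Other work compares a schedule with the optimum for the given network. When interference is measured in hops and packets are equal, there are a 4-approximation for gathering time [7] and a 5-speed optimal algorithm for flow time [8]. Wan [9] approximates multihop throughput without deadlines. Jones and Modiano [10] relate deadlines on given routes to pinwheel scheduling. These results do not determine a load threshold valid for all networks. In turn, our tightness claims concern only that threshold.

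We borrow several ideas. Lemma 1 is a classical form of Thue's packing theorem [11]. McDiarmid and Reed [12] showed that hexagonal reuse colors planar proximity graphs asymptotically optimally, and our spatial schedule follows their approach. Jayachandran and Abdelzaher [13] reduce pipelines to one processor, with an additive delay governed by the largest job at each stage. In our reduction (Lemma 5), the additive term of a job depends only on its own size and hop count. It uses a reference server, as in fair queueing [14], and geometric size classes, as in [15].

Section II fixes the model. Section III contains the schedulability conditions, the algorithms and the matching examples. Section IV treats overload, Section V compares the bounds numerically, and Section VI concludes.

## II. System Models

The nodes form a finite set $V$ in the plane, with sink $v_s$. A link $(u,v)$ has sender $u$, receiver $v$, and length $\|u-v\|\le1$. All such pairs are links, and the resulting graph $G$ is connected. The *level* of a node is its hop distance to $v_s$. A set of links is *feasible* if its links are node-disjoint and satisfy the condition of the model in use.

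- **Protocol model (PrIM), $\rho\ge1$.** The sender of each link is more than $\rho$ away from the receiver of every other link.
- **RTS/CTS model, $\rho\ge1$.** Endpoints of different links are more than $\rho$ apart.
- **Physical model (PhIM).** With common power $P$, noise $N_0>0$ and exponent $\kappa>2$, each link has SINR at least $\beta>0$.

Under PhIM, the maximum range is $r_{\max}=(P/(N_0\beta))^{1/\kappa}$. As in [1], routing takes place in a reduced graph. Its links have length at most $\delta r_{\max}$, where $0<\delta<1$, and we scale this length to one. Then $N_0/P=\delta^\kappa/\beta$, and the SINR condition for $(u,v)$ becomes
$$\sum_{u'\ne u}\|u'-v\|^{-\kappa}\le\frac{\|u-v\|^{-\kappa}-\delta^\kappa}{\beta},\tag{1}$$
where $u'$ runs over the other active senders. For $0<\mu\le1$, put
$$\lambda_\mu=\left(\frac{\beta}{\mu^{-\kappa}-\delta^\kappa}\right)^{1/\kappa},\qquad \lambda=\lambda_1.$$
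For a link of length at most $\mu$, the right side of (1) is at least $\lambda_\mu^{-\kappa}$.

There are finitely many queries. Query $i$ has a nonempty source set $\mathcal S_i\subseteq V\setminus\{v_s\}$, whose largest level is $h_i$. At each time $r=a_i+kp_i$, for $k=0,1,\dots$, every source releases a data unit of *length* $\chi_i$. The unit must reach the sink within its *window* $[r,r+d_i]$. Deadlines are *long* if $d_i\ge h_ip_i$ for all $i$.

A unit needs $\chi_i$ transmission time on each link of its route. It must be completely received before it is forwarded, and units are never merged. As in [1], transmissions may be interrupted and resumed. At each moment, a schedule activates a feasible set of links, each carrying one unit. It changes finitely often in bounded time. A query set is *schedulable* if some schedule, with any routes, meets all deadlines.

We use the following criterion for earliest-deadline-first (EDF) scheduling [3]. On one preemptive unit-speed server, EDF meets all deadlines if, for all $s<t$, the jobs with windows inside $[s,t]$ have total size at most $t-s$.

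## III. Real-time Schedules for Data Collection

We begin with a necessary condition. We then describe the algorithms, prove the sufficient conditions, and show that they are asymptotically tight.

### A. Necessary Conditions for Schedulability

Let $W(s,t)$ be the total length of the units whose windows lie in $[s,t]$. Define
$$U=\sum_i\frac{|\mathcal S_i|\chi_i}{p_i},\qquad
\Phi=\max\left\{\sup_{s<t}\frac{W(s,t)}{t-s},\ \max_i\frac{h_i\chi_i}{d_i}\right\}.$$

**Theorem 1.** *Every schedulable query set has $\Phi\le1$. Always $U\le\Phi$, and equality holds when deadlines are long.*

*Proof.* The sink receives one unit at a time, and a unit from level $h_i$ needs at least $h_i$ consecutive transmissions. This proves the first claim. Since $W(0,t)/t\to U$, we have $U\le\Phi$.

If $d_i\ge p_i$, at most $(t-s)/p_i$ instances of query $i$ have their windows in $[s,t]$. Long deadlines therefore give $W(s,t)\le U(t-s)$, and also $h_i\chi_i/d_i\le\chi_i/p_i\le U$. ∎

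The algorithms do not need to compute $\Phi$. For a quick test, the supremum can be replaced by its upper bound $\sum_i|\mathcal S_i|\chi_i/\min\{p_i,d_i\}$.

Fix a model and its parameters. Let $U^*$ be the supremum of the numbers $x$ such that, on every network, every query set with long deadlines and $U\le x$ is schedulable. Define $\Phi^*$ in the same way, with arbitrary deadlines and the condition $\Phi\le x$. By Theorem 1, $\Phi^*\le U^*$.

### B. Algorithms for Scheduling Queries

The first phase builds one routing tree for all queries. The parent of a node at level $\ell\geq1$ is a *nearest* node at level $\ell-1$. We use two properties.

- **(T1)** Nodes whose levels differ by at least two are more than one apart.
- **(T2)** If the tree link leaving $u$ is longer than $\gamma$, then every node one level below $u$ is more than $\gamma$ away from $u$.

The second phase maps the tree to a pipeline. Fix an integer $b\ge1$. *Stage* $\ell$ consists of the tree links whose senders have levels $(\ell-1)b+1,\dots,\ell b$. The part of a unit's route within one stage is a *segment*.

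The *pipeline* has one preemptive unit-speed server per stage, and the servers work in parallel. A *job* with size $w$ and entry stage $m$ needs time $w$ on each of the servers $m,m-1,\dots,1$, in that order. A unit from level $h$ becomes a job with entry stage $\lceil h/b\rceil$. Its size is specified in Lemma 3.

The third phase lets all stages share the channel. Call a set *$\gamma$-separated* if its points are pairwise at least $\gamma$ apart.

**Lemma 1** (cf. [11]). *The points $x$ of a $\gamma$-separated set have pairwise disjoint open polygons $T_x$, each with $O(1)$ sides and area at least $\sqrt3\gamma^2/2$, such that $T_x$ lies in the open disk of radius $\gamma/\sqrt3$ about $x$.*

*Proof.* Scale to $\gamma=1$ and draw these disks. No point lies in three of them. Otherwise two of the centers would subtend an angle of at most $2\pi/3$ there, and would be less than one apart.

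Fix $x$. For $y\ne x$, the points on the circle about $x$ that are strictly closer to $y$ form an open arc, possibly empty. Its angle is at most $\pi/3$, because the bisector is at least $1/2$ away from $x$. These arcs are disjoint: a common point of two, moved slightly toward $x$, would lie in three disks. By separation, only $O(1)$ arcs are nonempty.

Cut the rest of the circle into $O(1)$ arcs of angle at most $\pi/3$. Let $T_x$ be the interior of the convex hull of all arc endpoints. It lies in the open Voronoi cell of $x$, so the polygons are disjoint. Summing over the arc angles $\phi$ and using concavity of the sine, its area is
$$\frac16\sum\sin\phi\ \ge\ \frac16\cdot\frac{\sin(\pi/3)}{\pi/3}\cdot2\pi=\frac{\sqrt3}{2}.\qquad∎$$

A *pattern* is a nonempty, doubly periodic, $1$-separated set $Z$. Write its area per point as $A(Z)\sqrt3/2$, and define
$$I(Z)=\max_{z\in Z}\sum_{z'\in Z\setminus\{z\}}\|z-z'\|^{-\kappa},\qquad
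\xi_\kappa=\inf_Z A(Z)\,I(Z)^{2/\kappa}.$$
The triangular lattice $\Lambda$ of side one has $A(\Lambda)=1$. If $Z$ has minimum distance $d$, then $I(Z)\ge d^{-\kappa}$, and Lemma 1 gives $A(Z)\ge d^2$. Hence $1\le\xi_\kappa\le I(\Lambda)^{2/\kappa}<\infty$.

Put $g=2b-1+2/\sqrt3$ under PrIM, and $g=2b+2/\sqrt3$ under the other models. Under PrIM and RTS/CTS, take $Z=\Lambda$ and $D_\mu=\rho+g$ for all $\mu$. Under PhIM, take any pattern $Z$ and $D_\mu=I(Z)^{1/\kappa}\lambda_\mu+g$. We slide a scaled copy of $Z$ over the plane and activate a link whenever one of its polygons is hit.

**Lemma 2.** *Let $0<\gamma,\mu\le1$, and let $e_1,\dots,e_q$ be links of length at most $\mu$. Let $Y_1,\dots,Y_q$ be disjoint node sets, possibly empty, whose union is $\gamma$-separated. Suppose that each $Y_k$, together with the sender of $e_k$, has diameter at most $b-1$. Then some distribution on feasible sets includes each $e_k$ with probability at least*
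$$\frac{\gamma^2|Y_k|}{A(Z)D_\mu^2}.$$

*Proof.* Write $D=D_\mu$. Apply Lemma 1 to $\bigcup_kY_k$, and let $\Omega_k=\bigcup_{x\in Y_k}T_x$. Translate $DZ$ by a vector chosen uniformly from a period cell. Activate $e_k$ if $\Omega_k$ contains a point of the translate.

The diameter of $\Omega_k$ is at most $b-1+2/\sqrt3<D$, so it contains at most one such point. The activation probability is therefore the area of $\Omega_k$ times the density of $DZ$. This gives the stated bound.

Different active links are hit by different pattern points. The sender of an active link is less than $b-1+1/\sqrt3$ from its hitting point, and the receiver is less than $b+1/\sqrt3$ from it. Suppose two links are hit by the images of $z,z'\in Z$. The distance from either sender to the other receiver exceeds
$$D\|z-z'\|-g\ \ge\ (D-g)\|z-z'\|.$$
Under RTS/CTS and PhIM, the larger $g$ makes this valid for any endpoints of the two links.

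Under PrIM and RTS/CTS, $D-g=\rho\ge1$, so the set is feasible. Under PhIM, the links are node-disjoint and the left side of (1) is at most $I(Z)(D-g)^{-\kappa}=\lambda_\mu^{-\kappa}$. ∎

No random choices are needed. Overlaying the polygons on the period cell divides the translation vectors into regions with a constant active set. Each set receives time in proportion to the area of its region. For a fixed pattern, this takes polynomially many operations in real arithmetic.

The fourth phase chooses the job that each server works on. For long deadlines we use EDF with intermediate deadlines, as described in the proof of Theorem 2(a). For other deadlines we use the following rule. The *class* of a job of size $w$ is $\lceil\log_2w\rceil$. A job is *open* on a server if it has been started there but not finished.

> **Class rule.** Find the job of highest priority present at the server. If a job of its class is open, serve that open job. Otherwise start the job of highest priority.

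> **Algorithm 1: Pipeline scheduling**
>
> *Input:* $0<\varepsilon<1$, and jobs $j$ with release time $r_j$, deadline $f_j$, size $w_j$ and entry stage $m_j$.
>
> 1. Simulate one *reference server* of speed $1-\varepsilon/2$. Job $j$ arrives there at $r'_j=r_j+24m_jw_j/\varepsilon$ with work $w_j$. Use the class rule, giving priority to earlier deadlines and breaking ties in a fixed order.
> 2. Let the *stamp* $\tau_j$ be the completion time of $j$ on the reference server.
> 3. Release $j$ into the pipeline at $r_j$. On every server, use the class rule and give priority to smaller stamps.

The releases of periodic queries are known in advance. Under the conditions below we have $\tau_j\le f_j$, so the simulation need only run $\max_i d_i$ ahead of the network.

### C. Sufficient Conditions for Schedulability

Under PhIM, also fix $\gamma\in(0,1)$. Define
$$K_b=\begin{cases}
2(\rho+g)^2&\text{under PrIM and RTS/CTS},\\[2pt]
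A(Z)\min\left\{2D_1^2,\ \left(D_1/\gamma+\sqrt2\,D_\gamma\right)^2\right\}&\text{under PhIM}.
\end{cases}\tag{2}$$
We first show that every network can imitate the pipeline with slowdown $K_b$.

**Lemma 3.** *Let $0<\alpha\le1$, and represent each unit of length $\chi$ by a job of size $K_b\chi/\alpha$. Any pipeline schedule that changes finitely often in bounded time yields a network schedule that delivers each unit no later than its job finishes. The conversion divides time into intervals and uses a fraction $\alpha$ of each. It remains valid if the intervals are subdivided.*

*Proof.* First suppose $K_b=2A(Z)D_1^2$, which includes PrIM and RTS/CTS. If a unit's segment has $n$ links, divide its service at that stage into $n$ equal allotments, one per link in route order. Cut time whenever a server starts, stops or changes an allotment.

Within one interval, each working server $\ell$ has a fixed segment of $n_\ell$ links and a current link $e_\ell$. These segments together contain at most one sender of each level. By (T1), their even-level senders form a $1$-separated set, and so do their odd-level senders.

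For each parity, apply Lemma 2 with $Y_\ell$ equal to the senders of that parity in the segment of server $\ell$. Give each application a fraction $\alpha/2$ of the interval. Then $e_\ell$ is active for a fraction at least $\alpha n_\ell/K_b$. Over its allotment, of total duration $K_b\chi/(\alpha n_\ell)$, it transmits the whole unit. Allotments begin and end at cuts, so the unit is completely received before its next allotment begins.

Now suppose $K_b=(x+y)^2$ under PhIM, where
$$x=\sqrt{A(Z)}\,D_1/\gamma,\qquad y=\sqrt{2A(Z)}\,D_\gamma.$$
Call a link *long* if its length exceeds $\gamma$, and *short* otherwise. In a segment with $n'$ long and $n''$ short links, allot $x(x+y)\chi/(\alpha n')$ to each long link and $y(x+y)\chi/(\alpha n'')$ to each short link. The total is at most $K_b\chi/\alpha$, and any remainder is unused. Cut time as before.

The long current links receive a fraction $\alpha x/(x+y)$ of each interval. By (T1) and (T2), the senders of all long links in their segments form a $\gamma$-separated set. Lemma 2 with $\mu=1$ activates each current link for at least $n'/x^2$ of this share.

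The short current links receive a fraction $\alpha y/(x+y)$. Split the senders of the short links in their segments by parity. Lemma 2, with separation one and $\mu=\gamma$, activates each current link for at least $n''/y^2$ of this share. In both cases a link is active for at least $\chi$ during its allotment. ∎

The next two lemmas concern only the pipeline. We assume that the jobs have finitely many sizes and that finitely many are released before any given time. A job is *present* at a server from its arrival up to, but not including, its departure.

**Lemma 4.** *Consider a server that follows the class rule, and let $w>0$.*

*(a) At any time, the open jobs whose class is at most that of $w$ have total size less than $4w$.*

*(b) Let $J$ consist of some job and all jobs of higher priority. Suppose that a job of $J$ is present at every moment of $[s,t)$, and that all jobs of $J$ present during $[s,t)$ have size at most $w$. Then less than $4w$ work is done on jobs outside $J$ during $[s,t)$.*

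*Proof.* At most one job per class is open, and $\sum_{c\le\lceil\log_2w\rceil}2^c<4w$. This proves (a). In (b), no job outside $J$ is started during $[s,t)$. Any such job that is served was already open at $s$ and shares its class with a job of $J$ that is present. Now apply (a). ∎

**Lemma 5.** *Put $\hat r_j=r_j+32m_jw_j/\varepsilon$. Suppose that $\hat r_j<f_j$ for every job, and that*
$$\sum_{j:\,[\hat r_j,f_j]\subseteq[s,t]}w_j\le(1-\varepsilon)(t-s)\quad\text{for all }s<t.\tag{3}$$
*Then Algorithm 1 finishes every job by its deadline.*

*Proof. Step 1: every stamp satisfies $\tau_j\le f_j$.* Suppose that $j$ is unfinished on the reference server at $f_j$. Let $J$ consist of $j$ and all jobs of higher reference priority. Let $s$ be the least time such that this server holds a job of $J$ throughout $[s,f_j)$.

Every $k\in J$ present in this interval has $r'_k\ge s$ and $f_k\le f_j$. By (3), these jobs have total size at most $(1-\varepsilon)(f_j-s)$. Let $k$ be the largest of them. Lemma 4(b) gives
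$$(1-\varepsilon/2)(f_j-s)<(1-\varepsilon)(f_j-s)+4w_k,$$
so $f_j-s<8w_k/\varepsilon$. But $f_j-s\ge f_k-r'_k>\hat r_k-r'_k\ge8w_k/\varepsilon$, a contradiction.

*Step 2: the stamps are spread out.* A job with stamp in $[s,t]$ is either open on the reference server just before $s$, or processed there entirely within $[s,t]$. By Lemma 4(a), for every $w>0$,
$$\sum_{k:\ \tau_k\in[s,t],\ w_k\le w}w_k<(1-\varepsilon/2)(t-s)+4w.\tag{4}$$

*Step 3: every job leaves the pipeline by its stamp.* Otherwise, let $j$ be the violating job of least stamp. Put $t_0=\tau_j$ and $J=\{k:\tau_k\le t_0\}$. For each stage $\ell=1,2,\dots$, define:

- $t_\ell$, the least $t\le t_{\ell-1}$ such that server $\ell$ holds a job of $J$ throughout $[t,t_{\ell-1})$, where this interval may be empty;
- $B_\ell$, the jobs of $J$ present at server $\ell$ at some time in $[t_\ell,t_{\ell-1})$;
- $F_\ell$, the jobs of $B_\ell$ that leave server $\ell$ strictly before $t_{\ell-1}$.

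By minimality of $t_\ell$, a job of $J$ that visits server $\ell$ and has not left it before $t_\ell$ cannot arrive there before $t_\ell$. Its arrival is either its release or its departure from server $\ell+1$, and $t_{\ell+1}\le t_\ell$. Induction gives the following statement.

$(*)$ *If $k\in J$, $\ell\le m_k$, and $k$ has not left server $\ell$ before $t_\ell$, then $r_k\ge t_{m_k}$. Moreover, for $\ell<\ell'\le m_k$, it has not left server $\ell'$ before $t_{\ell'-1}$.*

This applies to every $k\in B_\ell$, so the sets $F_\ell$ are pairwise disjoint. It also applies to $j$ with $\ell=1$, and gives $t_{m_j}\le r_j<t_0$. Hence some $B_\ell$ is nonempty.

Choose a largest job $k$ in $\bigcup_\ell B_\ell$, and write $w=w_k$ and $m=m_k$. By $(*)$,
$$t_0-t_m\ \ge\ \tau_k-r_k\ \ge\ 24mw/\varepsilon.\tag{5}$$

Server $\ell$ works throughout $[t_\ell,t_{\ell-1})$. By Lemma 4(b), it spends less than $4w$ on jobs outside $J$. The jobs of $B_\ell\setminus F_\ell$ that it serves are open just before $t_{\ell-1}$, so they account for less than $4w$ by Lemma 4(a). Thus
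$$t_{\ell-1}-t_\ell\le 8w+\sum_{k'\in F_\ell}w_{k'}.\tag{6}$$

Every job of $F_1\cup\dots\cup F_m$ is in the pipeline at or after $t_m$. By the choice of $j$, it either equals $j$ or leaves by its stamp. Its stamp therefore lies in $[t_m,t_0]$. Sum (6) over $\ell\le m$, and use disjointness and (4):
$$t_0-t_m<8mw+(1-\varepsilon/2)(t_0-t_m)+4w.$$
Hence $t_0-t_m<24mw/\varepsilon$, which contradicts (5). Steps 1 and 3 prove the lemma. ∎

**Theorem 2.** *Let $0<\varepsilon<1$, and let $K_b$ be given by (2). In each of the three models, each of the following conditions is sufficient for schedulability on every network.*

*(a) $U\le1/K_1$, and $d_i\ge h_ip_i$ for all $i$.*

*(b) For some integer $b\geq1$, $U\le(1-\varepsilon)/K_b$, and $d_i\ge p_i+32\lceil h_i/b\rceil K_b\chi_i/\varepsilon$ for all $i$.*

*(c) $\Phi\le1/\widehat K$, where $b=\lceil64/\varepsilon^2\rceil$ and $\widehat K=b+K_b/(1-\varepsilon)^2$. No further condition on deadlines is needed.*

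*Proof.* (a) Use Lemma 3 with $b=\alpha=1$. A unit of query $i$ released at $r$ receives the window
$$[\,r+(h_i-\ell)p_i,\ r+(h_i-\ell+1)p_i\,]$$
on each server $\ell$ that it visits. On one server, the jobs with windows inside $[s,t]$ have total size at most $K_1U(t-s)\le t-s$. So EDF respects all these windows. The windows of one unit are consecutive, and the last ends at $r+h_ip_i\le r+d_i$.

(b) Use Lemma 3 with $\alpha=1$. For a job $j$ of query $i$, the interval $[\hat r_j,f_j]$ contains $[f_j-p_i,f_j]$. At most $(t-s)/p_i$ instances of query $i$ therefore contribute to (3). Its left side is at most $K_bU(t-s)$, and Lemma 5 applies.

(c) Call a unit *near* if its source has level at most $b$, and *far* otherwise.

Near units receive a fraction $b/\widehat K$ of the channel and use one link at a time. A near unit of length $\chi$ needs at most $b\chi$ channel time. It thus acts as a job of size at most $\widehat K\chi$ on one unit-speed server. Since $\widehat K\,W(s,t)\le t-s$, EDF meets the deadlines of all near units.

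Far units receive the remaining fraction $\alpha=K_b/((1-\varepsilon)^2\widehat K)$. Consider a far unit of length $\chi$, source level $h$ and relative deadline $d$. In Lemma 3, its job has size $w=(1-\varepsilon)^2\widehat K\chi$ and entry stage $m\le2h/b$. Therefore
$$\frac{32mw}{\varepsilon}\le\frac{64\widehat Kh\chi}{b\varepsilon}\le\varepsilon\widehat Kh\chi\le\varepsilon d,$$
and in particular $\hat r<f$.

If $[\hat r,f]\subseteq[s,t]$, then $(1-\varepsilon)d\le t-s$. The unit's original window then lies in $[s-\varepsilon(t-s)/(1-\varepsilon),\,t]$, an interval of length $(t-s)/(1-\varepsilon)$. The left side of (3) is at most
$$(1-\varepsilon)^2\widehat K\,\Phi\,\frac{t-s}{1-\varepsilon}\le(1-\varepsilon)(t-s).$$
So Lemma 5 applies to the far units.

Finally, cut time at all cuts of Lemma 3 and whenever the near server starts, stops, or changes its unit or link. In each interval, run the two shares one after the other. ∎

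By Theorems 1 and 2(c), a query set that can be scheduled by any method is scheduled by ours on links that are $\widehat K$ times faster.

*Remark (slotted collection).* For equal units under PrIM, the leading constant $2$ does not require preemption. Choose at most one tree link per level, and consider the senders of one parity. By area, any $q$ of their polygons meet at least $q$ Voronoi cells of $\Lambda$. Hall's theorem assigns the senders distinct points of $\Lambda$, each less than $2/\sqrt3$ away.

Color these points by the $k^2$ cosets of $k\Lambda$, where $k=\lceil\rho+1+4/\sqrt3\rceil$. Senders of one color are more than $\rho+1$ apart. Thus a round of $2k^2$ slots advances one unit from every occupied level. If each of $n$ sensors starts with one unit, the occupied levels always form an initial interval. Collection then takes $2k^2n=(2\rho^2+O(\rho))n$ slots.

We now show that Theorem 2 is asymptotically tight. The example winds a route through a large square. Its nodes come in close pairs that nearly form a triangular lattice.

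**Lemma 6.** *We have $1/U^*\ge2(\rho^2-1)$ under PrIM and $1/U^*\ge2\rho^2$ under RTS/CTS. Under PhIM with $\lambda\ge2$, we have $1/U^*\ge\xi_\kappa(\lambda-1)^2$. The examples have one query with one source, and its deadline may be arbitrarily long.*

*Proof.* Fix $0<\eta\le1/10$ and a large $L$. Put
$$H=\sqrt{(1+\eta)^2-(1-\eta)^2/4}.$$
For $0\le j<\lfloor L/H\rfloor$, place a row of nodes at height $jH$, with abscissas
$$(k+o_j)(1+\eta)\quad\text{and}\quad(k+o_j)(1+\eta)+\eta,\qquad 0\le k<\lfloor L/(1+\eta)\rfloor.$$
Here $o_j=0$ for even $j$, and $o_j=1/2$ for odd $j$. All nodes lie in $[0,L]^2$, and the gaps in a row alternate between $\eta$ and $1$. Abscissas in neighboring rows differ by at least $(1-\eta)/2$. Thus any two nodes that are not consecutive in a row are at least $1+\eta$ apart.

Join rows $j$ and $j+1$ by a connector node. Place it midway between their right ends if $j$ is even, and midway between their left ends if $j$ is odd. It is within distance one of both ends. It is at least $3H/2>1+\eta$ away from all other rows and connectors. Put the source at the left end of row $0$, and the sink at the free end of the last row.

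Call a row link *inner* if it lies in the strip $5\le x\le L-5$. Each inner link separates the source from the sink. As $L\to\infty$, there are $(1+o(1))L^2/((1+\eta)H)$ inner links of each of the lengths $\eta$ and $1$.

Take a family of $N$ inner links, at most $M$ of which can be active together. The first $q$ units need $qN\chi$ transmission time on these links, within an interval of length $(q-1)p+d$. Letting $q\to\infty$, schedulability requires
$$U\le M/N.\tag{7}$$

Under PrIM and RTS/CTS, take all inner links. Under PrIM we may assume $\rho>1$. For simultaneous links $(u,v)$ and $(u',v')$, the parallelogram law gives
$$\begin{aligned}\|(u+v)-(u'+v')\|^2&=2\|u-v'\|^2+2\|v-u'\|^2-\|(u-v)+(u'-v')\|^2\\&>4\rho^2-4.\end{aligned}$$
So the midpoints of active links are $\sigma$-separated, with $\sigma^2=\rho^2-1$. Under RTS/CTS, the senders are $\sigma$-separated with $\sigma=\rho$. Lemma 1 gives $M\le(1+o(1))(2/\sqrt3)L^2/\sigma^2$. In (7), let $L\to\infty$ and then $\eta\to0$. Since $(1+\eta)H\to\sqrt3/2$, we obtain $U^*\le1/(2\sigma^2)$.

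Under PhIM, take only the inner links of length one. Let $X$ be the senders of a nonempty feasible set of them. For a link $(u,v)$ in this set, (1) reads $\sum_{u'\ne u}\|u'-v\|^{-\kappa}\le\lambda^{-\kappa}$. In particular $\|u'-v\|\ge\lambda$, and so
$$\|u'-u\|\ge\|u'-v\|-1\ge(1-1/\lambda)\|u'-v\|.$$
Hence $X$ is $1$-separated, and $\sum_{u'\ne u}\|u'-u\|^{-\kappa}\le(\lambda-1)^{-\kappa}$ for all $u\in X$.

Form the pattern $Z'=X+(L+\sqrt L)\mathbb Z^2$. The other copies of $X$ are at least $\sqrt L$ away from $X$. By separation, they add $O(L^{1-\kappa/2})=o(1)$ to each sum, uniformly in $X$. Therefore
$$\xi_\kappa\le A(Z')I(Z')^{2/\kappa}\le(1+o(1))\frac{2L^2}{\sqrt3\,|X|\,(\lambda-1)^2}.$$
This bounds $|X|$, and hence $M$. Taking the same limits in (7) gives $U^*\le1/(\xi_\kappa(\lambda-1)^2)$. ∎

**Theorem 3.** *The optimal thresholds satisfy the following bounds.*

*(a) For every $\rho\ge1$,*
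$$\begin{aligned}2(\rho^2-1)&\le1/U^*\le2(\rho+2.16)^2&&\text{under PrIM},\\ 2\rho^2&\le1/U^*\le2(\rho+3.16)^2&&\text{under RTS/CTS}.\end{aligned}$$
*In both models, $1/U^*\le1/\Phi^*\le2\rho^2+O(\rho^{5/3})$ as $\rho\to\infty$.*

*(b) Under PhIM, with $\beta$ and $\kappa$ fixed and $\delta\to1$, both $1/U^*$ and $1/\Phi^*$ equal*
$$(1+o(1))\,\xi_\kappa\left(\frac{\beta}{1-\delta^\kappa}\right)^{2/\kappa}.$$

*Proof.* The lower bounds follow from Lemma 6 and $\Phi^*\le U^*$, noting that $\lambda\to\infty$ as $\delta\to1$.

In (a), Theorem 2(a) gives $1/U^*\le K_1$, and $2/\sqrt3<1.16$. For $\Phi^*$, use Theorem 2(c) with $\varepsilon=\rho^{-1/3}$. Then $b=O(\rho^{2/3})$ and $\widehat K=2\rho^2+O(\rho^{5/3})$.

In (b), fix $\varepsilon$, $\gamma$ and $Z$. As $\delta\to1$, the quantities $b$, $g$ and $D_\gamma$ stay bounded, while $D_1/\lambda\to I(Z)^{1/\kappa}$. Theorem 2(c) gives
$$\limsup_{\delta\to1}\frac1{\Phi^*\lambda^2}\le\frac{A(Z)I(Z)^{2/\kappa}}{\gamma^2(1-\varepsilon)^2}.$$
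Let $\varepsilon\to0$ and $\gamma\to1$, and take the infimum over $Z$. ∎

*Remark (longer links).* Part (b) also holds if the scheduler may use all links up to the maximum range $1/\delta$. Once $1/\delta<1+\eta$, every inner link in Lemma 6 still separates the source from the sink. Let $\delta\to1$ before $\eta\to0$.

*Remark (the value of $\xi_\kappa$).* The preprint [17] establishes the planar case of the Cohn–Kumar conjecture [16]. Among locally finite planar configurations of density one in centered disks, the triangular lattice minimizes the lower mean energy per point, for every nonnegative completely monotone function of squared distance.

Apply this to $t\mapsto t^{-\kappa/2}$ and rescale. The set $Z/\sqrt{A(Z)}$ has the density of $\Lambda$, and its mean energy is at most $A(Z)^{\kappa/2}I(Z)$. Hence $A(Z)^{\kappa/2}I(Z)\ge I(\Lambda)$. Given [17], therefore,
$$\xi_\kappa=\Big(\sum_{z\in\Lambda\setminus\{0\}}\|z\|^{-\kappa}\Big)^{2/\kappa}.$$
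For example, $\xi_4\approx2.78$.

## IV. Dropping Overloaded Queries

Suppose that the queries have positive weights, and we want a schedulable subset of maximum weight. Write $u_i=|\mathcal S_i|\chi_i/p_i$. The selection rule of [1] admits any single query with $u_i\le1$ as a candidate. By Lemma 6, such a query need not be schedulable, so we bound the individual loads.

**Theorem 4.** *If deadlines are long and $u_i\le1/K_1$ for every $i$, a greedy selection finds a schedulable subset with at least $1/(2K_1)$ of the optimum weight.*

*Proof.* If $U\le1/K_1$, select all queries. Otherwise, sort them by decreasing ratio of weight to load. Let $\mathcal A$ be the longest prefix of load at most $1/K_1$, and let $q$ be the next query. Both $\mathcal A$ and $\{q\}$ are schedulable by Theorem 2(a).

The prefix $\mathcal A\cup\{q\}$ has load greater than $1/K_1$. It therefore has at least $1/K_1$ of the weight of the optimal fractional knapsack of capacity one. By Theorem 1, that knapsack value bounds the optimum. Select the heavier of $\mathcal A$ and $\{q\}$. ∎

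## V. Numerical Comparison

The table evaluates the bounds on $1/U^*$ under PrIM, rounded to the nearest integer. A smaller upper bound admits more traffic. These values come from the formulas; we ran no simulations.

| $\rho$ | Upper bound of [1] | Our upper bound $K_1$ | Our lower bound |
|---:|---:|---:|---:|
| 2 | 1,670 | 35 | 6 |
| 5 | 3,757 | 102 | 48 |
| 10 | 9,090 | 295 | 198 |
| 50 | 135,235 | 5,440 | 4,998 |

The bound of [1] is stated under its stronger deadline hypothesis. The lower bound holds under that hypothesis as well.

## VI. Conclusions

For planar networks with centralized preemptive scheduling, the load that can always be collected on time is $(1+o(1))/(2\rho^2)$ under the protocol and RTS/CTS models, as $\rho\to\infty$. Under the physical model, we determined the corresponding threshold asymptotically as the permitted link length approaches the maximum range. In these limits, arbitrary deadlines do not change the leading term when load is measured by $\Phi$. We have not determined the exact thresholds for fixed $\rho$ or $\delta$, or whether a distributed scheduler can attain the same leading terms.

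## References

[1] X. Xu, X.-Y. Li, and M. Song, "Real-time data collection scheduling in multi-hop wireless sensor networks," arXiv:1208.1793, 2012.

[2] C. L. Liu and J. W. Layland, "Scheduling algorithms for multiprogramming in a hard-real-time environment," *J. ACM*, 1973.

[3] W. A. Horn, "Some simple scheduling algorithms," *Naval Research Logistics Quarterly*, 1974.

[4] P.-J. Wan, Z. Wang, Z. Wan, S. C.-H. Huang, and H. Liu, "Minimum-latency schedulings for group communications in multi-channel multihop wireless networks," *WASA*, 2009.

[5] S. Chen, M. Huang, S. Tang, and Y. Wang, "Capacity of data collection in arbitrary wireless sensor networks," *IEEE Trans. Parallel and Distributed Systems*, 2012.

[6] S. Ji, J. He, A. S. Uluagac, R. Beyah, and Y. Li, "Cell-based snapshot and continuous data collection in wireless sensor networks," *ACM Trans. Sensor Networks*, 2013.

[7] J.-C. Bermond, J. Galtier, R. Klasing, N. Morales, and S. Pérennes, "Hardness and approximation of gathering in static radio networks," *Parallel Processing Letters*, 2006.

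[8] V. Bonifaci, P. Korteweg, A. Marchetti-Spaccamela, and L. Stougie, "Minimizing flow time in the wireless gathering problem," *ACM Trans. Algorithms*, 2011.

[9] P.-J. Wan, "Multiflows in multihop wireless networks," *ACM MobiHoc*, 2009.

[10] N. Jones and E. Modiano, "Scheduling in multi-hop wireless networks with deadlines," arXiv:2604.17493, 2026.

[11] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, Springer, 1953.

[12] C. McDiarmid and B. Reed, "Colouring proximity graphs in the plane," *Discrete Mathematics*, 1999.

[13] P. Jayachandran and T. Abdelzaher, "A delay composition theorem for real-time pipelines," *ECRTS*, 2007.

[14] A. K. Parekh and R. G. Gallager, "A generalized processor sharing approach to flow control in integrated services networks: the single-node case," *IEEE/ACM Trans. Networking*, 1993.

[15] S. Im and B. Moseley, "Scheduling in bandwidth constrained tree networks," *ACM SPAA*, 2015.

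[16] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, 2007.

[17] OpenAI, "Universal optimality of the triangular lattice," preprint, github.com/openai/math, September 2026.
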